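# Approximating the minimum unserviced demand with $k$ facilities on a network with independent edge failures

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider locating $k$ facilities on an undirected network whose edges fail independently, so as to minimize the expected demand that is cut off from all facilities. Facilities are uncapacitated and may be placed at any node. Suppose that some $k$ facilities leave at most a fraction $\mu\le 1/2$ of the demand unserviced. We give a randomized algorithm, polynomial in the input size and $1/\mu$, that opens at most $k$ facilities and leaves a fraction $O(\mu\log^{14}(1/\mu))$ unserviced. Hence, on any $n$-node network, the minimum can be approximated in polynomial time within a factor $O(\log^{14}n)$, up to an additive inverse-polynomial fraction of the demand. The standard greedy guarantees either leave a constant fraction unserviced or use order $k\log(1/\mu)$ facilities. We also consider individual bounds, each at least $\beta$, on the disconnection probabilities of the nodes. If $k$ facilities can meet these bounds, we find $k$ facilities that meet them within a factor $O(\log(1/\beta))$, in time polynomial in the input size and $1/\beta$. In contrast, under an arbitrary number of linear reliability orders it is NP-hard even to decide whether the minimum is zero.

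**Keywords** Facility location · Random edge failures · Approximation algorithms · Correlation inequalities

## 1 Introduction

We wish to place $k$ facilities on the nodes of an undirected network before a disruption destroys some of its edges. Each edge survives independently with a given probability, and the demand of a node is serviced if a surviving path joins it to a facility. A good emergency plan services almost all of the demand, so plans should be compared by the demand that they miss. Our objective is therefore the expected unserviced demand.

This objective goes back to Eiselt et al. (1992), who allowed a single edge to fail. For independent failures, Melachrinoudis and Helander (1996) located one facility on a tree, and Colbourn and Xue (1998) did so on a series-parallel graph. Hassin et al. (2017) treated many facilities on a general graph by replacing independence with a *Linear Reliability Order* (LRO), in which an edge fails whenever a more reliable one does. They solved the problem exactly for one or two orders and proved NP-hardness for three. Narayanaswamy et al. (2018) and Fomin and Ramamoorthi (2020) continued the study of this model under a distance limit.

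With independent failures, maximizing the serviced demand is the undirected case of influence maximization. The greedy algorithm has ratio $1-1/e$ (Kempe et al. 2003), Khanna and Lucier (2014) improved this by a small constant, and the problem is APX-hard (Schoenebeck and Tao 2019). Such ratios allow a constant fraction of the demand to be lost even when the optimum loses only a tiny fraction $\mu$. The greedy algorithm does reach a loss of $2\mu$ if it may open $O(k\log(1/\mu))$ facilities (Goyal et al. 2010; Boutsidis et al. 2015). We know of no published guarantee for $k$ facilities on general networks that tends to zero with $\mu$.

We give an algorithm that opens at most $k$ facilities and loses a fraction $O(\mu\log^{14}(1/\mu))$, in time polynomial in the input size and $1/\mu$ (Theorem 4.1). The bound does not depend on the graph, the reliabilities, the demands or $k$. On the way we treat the problem in which each node has its own bound, at least $\beta$, on its probability of disconnection. There we lose only a factor $O(\log(1/\beta))$, again with no extra facility (Theorem 3.1). This problem is a probabilistic counterpart of source location with edge-connectivity requirements, which can be solved exactly (Arata et al. 2002).

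The main difficulty is to respect the budget exactly. Closing a facility may be very expensive, yet become cheap after several others have moved, and these moves may force further moves. We prove a conditional inequality that lets us match the facilities of two solutions one to one. We then show that the forced moves stay inside blocks of $O(\log(1/\mu))$ facilities.

The proofs use correlation inequalities of van den Berg et al. (2006) and Kozma and Nitzan (2024). We also borrow ideas from metric location theory: well-separated nodes as a lower bound (Hochbaum and Shmoys 1985), filtering (Lin and Vitter 1992), and half-integral solutions (Charikar et al. 2002).

Section 2 defines the problem and states the correlation inequalities. Section 3 treats individual bounds, and Sect. 4 treats the expected unserviced demand. Section 5 gives two corollaries and a hardness result for dependent failures. Section 6 concludes.

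## 2 Problem definition

The input is an undirected graph $G=(V,E)$ with $n$ nodes, demands $w_v\ge0$ scaled so that $\sum_v w_v=1$, and an integer $k\ge1$. Edge $e$ survives with probability $p_e$, independently of the other edges. After contracting or deleting edges we may assume that $0<p_e<1$. Nodes do not fail, every node can host a facility, and there are no capacities or distance limits.

Let $C_v$ be the node set of the component of $v$ in the surviving network. For nodes or node sets $X,Y$, we write $X\leftrightarrow Y$ if some component meets both, and $X\nleftrightarrow Y$ otherwise. We abbreviate $Y\cup\{v\}$ and $Y\setminus\{v\}$ to $Y+v$ and $Y-v$, and put $w(C)=\sum_{v\in C}w_v$. The disconnection probability of $v$ from $F$ is $d(v,F)=\Pr(v\nleftrightarrow F)$.

$$\text{MIN-EXP-UNSERVICED:}\quad \text{Find } F\subseteq V,\ |F|\le k,\ \text{ to minimize }\ U(F)=\sum_{v\in V}w_v\,d(v,F).$$

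We denote the optimal value by OPT.

### 2.1 Correlation inequalities

We use the inequality of Harris (1960), that two decreasing events are positively correlated, and the following two results.

**Proposition 2.1** (van den Berg et al. 2006, Theorem 1.3) *Let $u\notin Y$. Conditioned on $u\nleftrightarrow Y$, two functions of $C_u$ are positively correlated if both are increasing or both are decreasing. They are negatively correlated if one is increasing and the other decreasing.*

For $Y\subseteq Y'$ and any $Z$, this gives

$$d(u,Y\cup Z)\,d(u,Y')\le d(u,Y'\cup Z)\,d(u,Y). \tag{1}$$

That is, $\Pr(u\nleftrightarrow Z\mid u\nleftrightarrow Y)$ grows with $Y$. For $u\notin Y$ and any node $x$, it also gives

$$\Pr(u\leftrightarrow x,\ u\nleftrightarrow Y\cup Z)\le \Pr(u\nleftrightarrow Z\mid u\nleftrightarrow Y)\,\Pr(u\leftrightarrow x,\ u\nleftrightarrow Y). \tag{2}$$

Removing the nodes of $Y$ one at a time and applying (1), we obtain for $u\notin Y$

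$$\prod_{g\in Y}\frac{d(u,Y-g)}{d(u,Y)}\le\frac1{d(u,Y)}. \tag{3}$$

**Proposition 2.2** (Kozma and Nitzan 2024, Lemma 2) *Fix a set $R\subseteq V$ and a node $x$. For $X\subseteq R$, let $\varphi(X)=\Pr(x\leftrightarrow X\mid X\nleftrightarrow R\setminus X)$. Then $\varphi(X\cup X')\ge\varphi(X)+\varphi(X')$ for disjoint $X,X'\subseteq R$. In particular,*

$$\sum_{s\in R}\Pr(s\leftrightarrow x\mid s\nleftrightarrow R-s)\le1. \tag{4}$$

### 2.2 Estimates and tests

Throughout, $\beta\in(0,1/2]$ is an accuracy parameter, and

$$L=\lceil2\log_2(16/\beta)\rceil,\qquad \bar d(v,F)=\max\{d(v,F),\beta\}.$$

Inequality (1) also holds for $\bar d$. Indeed, if a factor on its left side equals $\beta$, it follows from monotonicity, and otherwise it follows from (1) for $d$.

In Sects. 3 and 4, *efficiently* means by a randomized algorithm in time polynomial in the input size and $1/\beta$. By sampling the surviving network, we can efficiently estimate any $d(v,F)$ within any additive error that is inverse polynomial in $n/\beta$. To *test* an inequality $a\le b$ means to answer yes if $a\le b$ and no if $a>2b$; either answer is allowed in between. In each of our tests, one side is at least inverse polynomial in $n/\beta$, so these estimates suffice. We take enough samples that all estimates are accurate with probability at least $0.99$, and from now on assume that they are.

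## 3 An algorithm for individual reliability targets

A *target vector* $\theta$ assigns a value $\theta_v\in[\beta,\infty]$ to each node. A set $F$ is *$\theta$-feasible* if $d(v,F)\le\theta_v$ for all $v$. We first construct feasible sets in which every facility is needed, and then bound their size.

### 3.1 Nets and a local search algorithm

Let $\Gamma$ and $S$ be disjoint node sets, where we think of $\Gamma$ as facilities that are already open. Put $R=\Gamma\cup S$. For $s\in S$, let $I_s$ be the event $s\nleftrightarrow R-s$, and let $\iota_s=\Pr(I_s)$.

**Definition 3.1** The set $S$ is a *$\theta$-net over $\Gamma$* if $\Gamma\cup S$ is $\theta$-feasible and $\iota_s\ge\theta_s/2$ for all $s\in S$. If $\Gamma$ is empty, we call $S$ a *$\theta$-net*.

**Lemma 3.1** *For every $\theta$ and $\Gamma$, a $\theta$-net over $\Gamma$ can be found efficiently.*

*Proof* Let $\Psi(S)$ be the expected number of components that miss $\Gamma\cup S$, plus $\frac34\sum_{s\in S}\theta_s$. Adding a node $v$ lowers the first term by exactly $d(v,\Gamma\cup S)$.

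Start from $S=\emptyset$, where $\Psi\le n$, and estimate probabilities within $\beta/16$. Add $v$ if the estimate of $d(v,\Gamma\cup S)$ exceeds $7\theta_v/8$. Drop $s$ if the estimate of $\iota_s$ is below $5\theta_s/8$. Each move lowers $\Psi$ by at least $\beta/16$, so there are at most $16n/\beta$ moves. When no move applies, $S$ is a net. □

**Lemma 3.2** *Let $\Gamma,S$ be disjoint and let $x\in\mathbb R_{\ge0}^V$. Put $c_v=\mathbb E[\max\{0,1-x(C_v)\}\,\mathbf 1_{v\nleftrightarrow\Gamma}]$. Then $|S|\le x(V)+\sum_{s\in S}c_s/\iota_s$.*

*Proof* Take the expectation of $1\le x(C_s)+\max\{0,1-x(C_s)\}$ conditioned on $I_s$. This gives $1\le\sum_v x_v\Pr(s\leftrightarrow v\mid I_s)+c_s/\iota_s$. Sum over $s\in S$ and apply (4). □

### 3.2 Matching a net to another solution

The error term of Lemma 3.2 grows with $|S|$. To remove it, we match the nodes of $S$ to nodes of the solution with which we compare.

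**Definition 3.2** A node $o$ is an *$\alpha$-partner* of $s\in S$ if $\Pr(s\nleftrightarrow o\mid I_s)\le\alpha$.

For $\alpha<1/2$, inequality (4) shows that distinct nodes have distinct $\alpha$-partners. Also, no node of $R-s$ is such a partner of $s$. The next lemma says that the partners of all the other nodes, however many they are, give little service to $s$.

**Lemma 3.3** *Suppose that $\iota_s\ge\beta$ for all $s\in S$. Let each $g$ in a set $S'\subseteq S$ have an $\alpha$-partner $o(g)$, where $\alpha\le1/(8L)$. Then $\Pr(s\nleftrightarrow o(S'-s)\mid I_s)\ge1/2$ for every $s\in S$.*

*Proof* We prove by induction on $r$ that $\Pr(s\nleftrightarrow o(X)\mid I_s)\ge1/2$ for all $s\in S$ and all $X=\{g_1,\dots,g_r\}\subseteq S'-s$. The case $r=0$ is trivial. A partner $o(g_i)=g_i$ is avoided automatically on $I_s$, so we may assume that every $o_i=o(g_i)$ lies outside $R$. Put $Y=R-s$ and $O_i=\{o_1,\dots,o_i\}$, and define

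$$a_i=\Pr(s\leftrightarrow o_i\mid s\nleftrightarrow Y\cup O_{i-1}),\qquad m_i=\frac{\Pr(O_i+s\nleftrightarrow Y)}{\Pr(O_i\nleftrightarrow Y+s)}.$$

The probability to be bounded is $\pi=\prod_i(1-a_i)$.

Let $\varphi$ be the function of Proposition 2.2 for the set $R\cup O_{i-1}$ and the node $o_i$. Then $\varphi(\{s\})=a_i$. By the induction hypothesis for $g_i$,

$$1-\varphi(Y)\le1-\varphi(\{g_i\})=\Pr(g_i\nleftrightarrow o_i\mid I_{g_i},\ g_i\nleftrightarrow O_{i-1})\le2\alpha .$$

Since $\varphi(Y+s)\ge\varphi(Y)+a_i$, we get $a_i\le2\alpha$ and

$$\frac{m_i}{m_{i-1}}=\frac{1-\varphi(Y)}{1-\varphi(Y+s)}\ge\frac{1-\varphi(Y)}{1-\varphi(Y)-a_i}\ge e^{a_i/(2\alpha)}.$$

Next we bound the range of the $m_i$. We have $m_0=\iota_s\ge\beta$. The induction hypothesis and $a_r\le1/2$ give $\pi\ge1/4$. By Harris' inequality,

$$\Pr(O_r\nleftrightarrow Y+s)\ge\Pr(O_r\nleftrightarrow Y)\Pr(O_r\nleftrightarrow s)\ge\Pr(O_r+s\nleftrightarrow Y)\,\iota_s\pi ,$$

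so $m_r\le4/\beta$. Therefore $\sum_i a_i\le2\alpha\ln(4/\beta^2)\le4\alpha L\le1/2$, and $\pi\ge1-\sum_i a_i\ge1/2$. □

**Lemma 3.4** *Let $\alpha\le1/(16L)$, and let $O$ be a node set with $\bar d(s,\Gamma\cup O)\le\alpha\iota_s/32$ for all $s\in S$. One can efficiently find $S'\subseteq S$ and an injective map $o:S'\to O$, with $o(s)\notin R-s$, such that the following hold for $Z=O\setminus o(S')$.*

1. *$|S\setminus S'|\le\frac23|Z|$. Consequently $|S|\le|O|$ and $|Z|\le3(|O|-|S|)$.*
2. *If $s\in S'$ and $H\subseteq(R-s)\cup o(S'-s)$, then $d(s,H)\ge\iota_s/2$ and $\bar d(s,H+o(s))\le4\alpha\,d(s,H)$.*

*Proof* Test for each $s\in S$ whether some node of $O$ is an $\alpha$-partner of $s$. If the answer is yes, put $s$ in $S'$ and let $o(s)$ be such a node. Then $o(s)$ is a $2\alpha$-partner of $s$, and the nodes of $S\setminus S'$ have no $\alpha$-partner in $O$. The hypothesis gives $\iota_s\ge32\beta/\alpha$, so Lemma 3.3 applies.

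Let $s\in S\setminus S'$, and put $a_z=\Pr(s\leftrightarrow z\mid I_s)$. By Lemma 3.3 and (1),

$$\frac{\alpha}{32}\ge\Pr(s\nleftrightarrow O\mid I_s)\ge\frac12\prod_{z\in Z}(1-a_z).$$

Suppose that $\sum_{z\in Z}a_z\le3/2$. The largest $a_z$ has $1-a_z>\alpha$, and every other $a_z$ is at most $3/4$. Since $1-a\ge4^{-4a/3}$ on $[0,3/4]$, the product exceeds $\alpha/16$, a contradiction. Thus $\sum_{z\in Z}a_z>3/2$. Summing over $s\in S\setminus S'$ and using (4) gives $\frac32|S\setminus S'|\le|Z|$. The rest of part 1 follows from $|O|-|S|=|Z|-|S\setminus S'|$.

For part 2, first take $H=(R-s)\cup o(S'-s)$. Lemma 3.3 gives $d(s,H)\ge\iota_s/2$, and hence $\Pr(s\nleftrightarrow o(s)\mid s\nleftrightarrow H)\le4\alpha$. Both bounds pass to subsets of $H$, the second by (1). Finally $\beta\le4\alpha\,d(s,H)$, so the bound also holds for $\bar d$. □

**Theorem 3.1** *Let $\theta_v\ge\beta$ for all $v$, and suppose that some set of at most $k$ nodes is $\theta$-feasible. Then one can efficiently find a set $F$ with $|F|\le k$ and $d(v,F)\le1024L\,\theta_v$ for every node $v$.*

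*Proof* Let $F$ be a $1024L\theta$-net, and let $O$ be the $\theta$-feasible set. Lemma 3.4 with $\alpha=1/(16L)$ gives $|F|\le|O|$. □

## 4 An algorithm for the expected unserviced demand

We start with a good solution that has too many facilities and reduce their number in rounds. Each round relaxes the targets. Replacing the solution by a new net could move every facility, at a large total cost. We therefore show that the number of changes can be kept nearly proportional to the number of excess facilities. The parameters are

$$\delta=\frac1{256L^2},\qquad \eta=\frac{\delta}{16L},\qquad t=\frac{64}{\eta},\qquad t'=4096Lt,\qquad \kappa=\frac{4t}{\delta}.$$

Thus $t=O(L^3)$, $t'=O(L^4)$ and $\kappa=O(L^5)$.

### 4.1 Ties and blocks

**Definition 4.1** Let $\alpha<1$. A node $u$ is *$\alpha$-tied to $g$ in $\Gamma$* if $g\in\Gamma$ and $\bar d(u,\Gamma)\le\alpha\,\bar d(u,\Gamma-g)$.

In this case $d(u,\Gamma-g)>\beta$ and $\Pr(u\nleftrightarrow g\mid u\nleftrightarrow\Gamma-g)\le\alpha$. By (1), the node $u$ is also $\alpha$-tied to $g$ in every subset of $\Gamma$ that contains $g$.

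**Lemma 4.1** *Let $X\subseteq Y\subseteq\Gamma$ and $\alpha\le1/2$. For each $g\in X$, let $v(g)$ be $\alpha$-tied to $g$ in $\Gamma$. Suppose that $d(u,Y)\ge\beta$ and that $u$ is not $\delta$-tied in $Y$ to any node of $X$. Then*

$$\sum_{g\in X}\Pr(u\leftrightarrow v(g)\mid u\nleftrightarrow Y)\le 2\alpha L/\delta .$$

*For $\alpha=4\eta$ the bound equals $1/2$.*

*Proof* Let $v=v(g)$. By (2), $\Pr(v\leftrightarrow u,\ v\nleftrightarrow Y)\le\alpha\Pr(v\leftrightarrow u,\ v\nleftrightarrow Y-g)$. Hence

$$\Pr(v\leftrightarrow u,\ v\nleftrightarrow Y)\le2\alpha\Pr(v\leftrightarrow u,\ v\leftrightarrow g,\ v\nleftrightarrow Y-g)\le2\alpha\,(d(u,Y-g)-d(u,Y)).$$

So the sum is at most $2\alpha\sum_{g\in X}(q_g-1)$, where $q_g=d(u,Y-g)/d(u,Y)$. By hypothesis $1\le q_g<1/\delta$, and thus $q_g-1\le q_g\ln q_g\le\delta^{-1}\ln q_g$. By (3), $\sum_g\ln q_g\le\ln(1/\beta)\le L$. □

Given $\Gamma$, we test for all distinct $g,g'\in\Gamma$ and all $u\in V$ whether $u$ is $2\delta$-tied to $g$ in $\Gamma-g'$, and whether it is $2\delta$-tied to $g'$ in $\Gamma-g$. If both answers are yes, we *link* $g$ and $g'$ and call $u$ a *witness* of the link. The connected components formed by the links are the *blocks* of $\Gamma$. Since ties persist in subsets, the blocks have the following property.

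**Property 4.1** *If $u$ is $2\delta$-tied to $g$ in $\Gamma$, and $g'$ lies in another block, then $u$ is not $2\delta$-tied to $g'$ in either $\Gamma$ or $\Gamma-g$.*

**Proposition 4.1** *Every block has fewer than $L$ nodes.*

*Proof* Add a new node $r$, and join it to each node of $\Gamma$ by an edge that survives with probability $1/2$. Let $\Pr'$ denote probabilities in the new network, and put

$$m(u,y)={\Pr}'(u\nleftrightarrow y\mid u\nleftrightarrow r).$$

Conditioning on $u\nleftrightarrow r$ reweights the original law of $C_u$ by $2^{-|C_u\cap\Gamma|}$. We need three facts.

(a) *If $u$ witnesses a link between $g$ and $g'$, then $\Pr'(u\nleftrightarrow r)\ge\beta/4$, and $m(u,g)$ and $m(u,g')$ are at most $16\delta$.* The event $u\nleftrightarrow\Gamma-g-g'$ has probability above $\beta$, and the weights on it lie between $1/4$ and $1$. This gives the first bound. By (1), conditioning on this event can only raise the probability of $u\nleftrightarrow g$. Hence $m(u,g)\le4\Pr(u\nleftrightarrow g\mid u\nleftrightarrow\Gamma-g-g')\le4\cdot4\delta$, and likewise for $g'$.

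(b) *$m(u,y)\le m(u,u')+m(u',y)$.* Indeed, (2) applied at $u'$ gives $\Pr'(u\leftrightarrow u',\ u\nleftrightarrow\{y,r\})\le m(u',y)\Pr'(u\nleftrightarrow r)$.

(c) *If $u\ne u'$, then $m(u,y)/m(u,u')+m(u',y)/m(u',u)\ge1$.* The two ratios are upper bounds on $\Pr'(u\nleftrightarrow y\mid u\nleftrightarrow\{u',r\})$ and $\Pr'(u'\nleftrightarrow y\mid u'\nleftrightarrow\{u,r\})$. These two probabilities sum to at least one, by (4) for the set $\{u,u',r\}$.

Suppose that a block contains $L$ distinct nodes $g_1,\dots,g_L$. We choose them so that each $g_j$ with $j\ge2$ is linked to an earlier one. Define

$$\varepsilon_2=16\delta,\qquad \varepsilon_{j+1}=\frac{\varepsilon_j}{1-1/L}+16L\delta .$$

We claim that for each $j\ge2$, some witness $u$ has $m(u,g_i)\le\varepsilon_j$ for all $i\le j$. For $j=2$ this is (a). Given $u$ for $j$, let $u'$ witness a link between $g_{j+1}$ and an earlier node $y$. If $m(u',u)\le16L\delta$, then $u'$ works for $j+1$ by (b). Otherwise $m(u',y)/m(u',u)<1/L$, so (c) gives $m(u,u')\le\varepsilon_j/(1-1/L)$. Then $u$ works for $j+1$ by (b).

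Now $\varepsilon_L\le4L\cdot16L\delta=1/4$. Let $u$ be the witness for $j=L$. By Markov's inequality, $\Pr'(|C_u\cap\Gamma|\ge L/2\mid u\nleftrightarrow r)\ge1/2$. But by the reweighting and (a), this probability is at most $2^{-L/2}\cdot4/\beta\le1/4$, a contradiction. □

### 4.2 An exchange procedure

The next result attains the size of a net while keeping most of a given solution.

**Proposition 4.2** *Let $B$ be $\theta$-feasible, let $A$ be a $t\theta$-net, and let $D=|B|-|A|$. One can efficiently find a $\kappa\theta$-feasible set $H$ with $|H|\le|A|$ and $|B\setminus H|\le200L^2D$.*

*Proof* Apply Lemma 3.4 to the net $A$, with $O=B$ and $\alpha=\eta$. We obtain $A'\subseteq A$, a map $o:A'\to B$, and a set $Z$ with $|Z|\le3D$. In the rest of this proof, let

$$\Gamma=(A\setminus A')\cup o(A').$$

Then $B\subseteq\Gamma\cup Z$. By part 2 of the lemma, each $v\in A'$ is $4\eta$-tied to $o(v)$ in $\Gamma$.

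Compute the blocks of $\Gamma$. For all $u\in V$ and $g\in\Gamma$, test whether $u$ is $\delta$-tied to $g$ in $\Gamma$, and whether $4\theta_u\le\bar d(u,\Gamma)$. If both answers are yes, *mark* the block of $g$. Let $K$ be the set of nodes $v\in A'$ for which $o(v)$ lies in a marked block. We return

$$H=(A\setminus A')\cup o(A'\setminus K)\cup K .$$

Clearly $|H|\le|A|$ and $B\setminus H\subseteq Z\cup o(K)$.

*Number of changes.* For each marked block, choose a node $u$ that caused its mark, and let $Q$ be the set of chosen nodes. Each $u\in Q$ is $2\delta$-tied to a node of its block, and has $d(u,\Gamma)\ge2\theta_u$. By Property 4.1 the chosen nodes are distinct. The same property and Lemma 4.1, with $Y=\Gamma$ and $\alpha=2\delta$, give

$$\sum_{u'\in Q-u}\Pr(u\leftrightarrow u'\mid u\nleftrightarrow\Gamma)\le4L .$$

Since $d(u,\Gamma\cup Z)\le\theta_u$, we also have $\Pr(u\leftrightarrow Z\mid u\nleftrightarrow\Gamma)\ge1/2$. For any $Q'\subseteq Q$, inequality (4) for the set $\Gamma\cup Q'$ now yields

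$$|Z|\ge\sum_{u\in Q'}\Pr\bigl(u\leftrightarrow Z\mid u\nleftrightarrow\Gamma\cup (Q'-u)\bigr)\ge\sum_{u\in Q'}\Bigl(\frac12-\sum_{u'\in Q'-u}\Pr(u\leftrightarrow u'\mid u\nleftrightarrow\Gamma)\Bigr).$$

Put each node of $Q$ in $Q'$ independently with probability $1/(16L)$, and take expectations. This gives $|Z|\ge|Q|/(64L)$. By Proposition 4.1, $|B\setminus H|\le|Z|+L|Q|\le200L^2D$.

*Feasibility.* Fix a node $u$. We may assume that $d(u,H)\ge\beta$, and in particular that $u\notin H$. By (4), at most one node $v_0\in K$ has $\Pr(v_0\leftrightarrow u\mid v_0\nleftrightarrow H-v_0)>1/2$. If it exists, put $K_0=K-v_0$ and $Y=\Gamma-o(v_0)$. Otherwise put $K_0=K$ and $Y=\Gamma$.

For $v\in K_0$, part 2 of Lemma 3.4 gives $d(v,H-v)\ge t\theta_v/4\ge2\beta$ and $\Pr(v\nleftrightarrow o(v)\mid v\nleftrightarrow H-v)\le4\eta$. Adding $u$ to $H$ loses at most a factor of two in each bound. We may therefore apply Lemma 3.3 with $R=H+u$, $S=K_0+u$, $S'=K_0$ and $\alpha=8\eta$. It gives

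$$d(u,H)\le2\,d(u,H\cup o(K_0))= 2\,d(u,Y\cup K). \tag{5}$$

Let $X=o(A'\setminus K)$. All nodes of $X$ lie in unmarked blocks.

*Case 1* The node $v_0$ exists and $u$ is $\delta$-tied to $o(v_0)$ in $\Gamma$. The block of $o(v_0)$ is marked, so by Property 4.1, $u$ is not $\delta$-tied in $Y$ to any node of $X$. Lemma 4.1 gives $\Pr(u\nleftrightarrow A'\setminus K\mid u\nleftrightarrow Y)\ge1/2$. Since $A\setminus A'\subseteq Y$, inequality (1) gives

$$d(u,Y\cup K)\le2\,d(u,Y\cup A')\le2\,d(u,A)\le2t\theta_u .$$

By (5), $d(u,H)\le4t\theta_u\le\kappa\theta_u$.

*Case 2* Otherwise, $\bar d(u,Y)\le\bar d(u,\Gamma)/\delta$. By (1) and (5), $d(u,H)\le2\bar d(u,\Gamma\cup K)/\delta$. It suffices to show that $\bar d(u,\Gamma\cup K)\le2t\theta_u$. This is immediate if $\bar d(u,\Gamma)<4\theta_u$. If $\bar d(u,\Gamma)\ge4\theta_u$, then every node to which $u$ is $\delta$-tied in $\Gamma$ lies in a marked block, and hence outside $X$. The argument of Case 1, with $\Gamma$ in place of $Y$, then gives the bound. □

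### 4.3 Closing facilities

Proposition 4.2 makes too many changes if the net is much smaller than $k$. We show that in this situation many blocks can each give up a facility.

Let $B$ be $\theta$-feasible. For each block $T$ of $B$, compute a $t'\theta$-net $T^*$ over $B\setminus T$. We call $T$ *loose* if $|T^*|<|T|$.

**Lemma 4.2** *If $B$ has $\ell$ loose blocks, then every $t\theta$-feasible set $A$ has $|A|\ge|B|-L\ell$.*

*Proof* Let $T$ be a block that is not loose. Apply Lemma 3.4 with $\Gamma=B\setminus T$, $S=T^*$, $O=T$ and $\alpha=\eta$. Since $|T^*|\ge|T|$, part 1 shows that $o$ is a bijection from $T^*$ to $T$. By part 2, each $v\in T^*$ is $4\eta$-tied to $o(v)$ in $B$, and

$$d\bigl(v,(B-o(v))\cup(T^*-v)\bigr)\ge t'\theta_v/4 .$$

Apply Property 4.1 and Lemma 4.1 with $u=v$ and $Y=B-o(v)$, taking for $X$ the union of the other blocks that are not loose. Conditioned on $v\nleftrightarrow Y$, the component of $v$ avoids the nets of all these blocks with probability at least $1/2$.

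In particular, the nets of the blocks that are not loose are disjoint. Their union $S^*$ has at least $|B|-L\ell$ nodes. By (1), every $v\in S^*$ satisfies

$$d(v,S^*-v)\ge t'\theta_v/8=512Lt\theta_v\ge512L\,\bar d(v,A).$$

Lemma 3.4 with $\Gamma=\emptyset$ and $\alpha=1/(16L)$ gives $|S^*|\le|A|$. □

**Lemma 4.3** *Suppose that $|B|=k+\Delta$ with $\Delta\ge1$, and that at least $4\Delta$ blocks are loose. Then one can efficiently find a $24L^2t'\theta$-feasible set $H$ with $|H|\le k$ and $|B\setminus H|\le4L\Delta$.*

*Proof* Choose $4\Delta$ loose blocks, and let $N\le4L\Delta$ be their total size. Let $\Gamma$ be the rest of $B$, let $S$ be a $24L^2t'\theta$-net over $\Gamma$, and put $H=\Gamma\cup S$. We must show that $|S|\le N-\Delta$.

We use Lemma 3.2 with $x=\frac12\sum_T(\mathbf 1_T+\mathbf 1_{T^*})$, where the sum is over the chosen blocks. Then $x(V)\le N-2\Delta$.

Fix $u\in S$, and put $\tau=t'\theta_u$ and $e_g=\Pr(C_u\cap B=\{g\})$. Suppose that $u\nleftrightarrow\Gamma$ and $x(C_u)<1$. Then either $u\nleftrightarrow B$, or $C_u\cap B=\{g\}$ for some $g$ in a chosen block $T$ and $C_u$ avoids $T^*$. The latter event implies $u\nleftrightarrow(B\setminus T)\cup T^*$, which has probability at most $\tau$. Hence

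$$c_u\le\theta_u+\sum_{g\in B}\min\{e_g,\tau\}.$$

We claim that the sum is at most $2L\tau$. We may assume that it exceeds $3\tau$. Then $B$ can be partitioned into sets $X,X'$, on each of which the $e_g$ sum to at least $\tau$. So $d(u,X)\ge\tau$ and $d(u,X')\ge\tau$, and (1) gives $d(u,B)\ge\tau^2\ge\beta^2$. Now $e_g=d(u,B-g)-d(u,B)$ and $d(u,B)\le\tau$, so (3) gives

$$\sum_{g\in B}\min\{e_g,\tau\}\le2\tau\sum_{g\in B}\ln\Bigl(1+\frac{e_g}{d(u,B)}\Bigr)\le2\tau\ln\beta^{-2}\le2L\tau .$$

This proves the claim. It follows that $c_u\le3L\tau$ and $c_u/\iota_u\le1/(4L)$. By Lemma 3.2 and $N\le4L\Delta$,

$$\Bigl(1-\frac1{4L}\Bigr)|S|\le N-2\Delta\le\Bigl(1-\frac1{4L}\Bigr)(N-\Delta). \qquad\square$$

### 4.4 Reformulation with random targets

We now choose targets under which the cost of a round is controlled by the number of facilities that it changes. Suppose that $\mathrm{OPT}\le\mu\le1/2$, and let $O$ be an optimal solution. Set

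$$J=\lceil2\log_2(1/\mu)\rceil,\qquad\beta=2^{-J},\qquad\rho=16L,\qquad z_j=2^j\mu/k\quad(0\le j\le J).$$

Thus $L=2J+8$. For every node $v$, every level $j=1,\dots,J$ and every $r=1,\dots,\rho$, draw an independent Poisson variable $N_{jr}(v)$ with mean $w_v/z_j$. Let $W_v$ be the largest $z_j$ such that $N_{jr}(v)>0$ for some $r$, and let $W_v=0$ if there is none. For $\lambda\ge z_0$, define

$$\theta^\lambda_v=\lambda/W_v\in[\beta,\infty].$$

As in Valiant and Vazirani (1986), the geometric sampling rates serve to isolate a single sampled node in a set of unknown weight. We classify the node sets $C$ as follows.

- $C$ is *light* if $w(C)\le z_0$. Every light set is *well sampled*.
- $C$ has *level $j$* if $z_{j-1}<w(C)\le z_j$. It is well sampled if $N_{jr}(C)=1$ for at least $\rho/8$ values of $r$.
- $C$ is *heavy* if $w(C)>z_J$. It is well sampled if $\sum_rN_{Jr}(C)\ge\rho\,w(C)/(2z_J)$.

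With the sample fixed, let $\tilde U(F)$ be the expected total demand of the components that miss $F$, are well sampled and are not heavy.

**Lemma 4.4** *With probability at least $0.7$ over the sample, the following hold for all $\lambda\ge z_0$ and all $\theta^\lambda$-feasible sets $H$.*

1. *Every $\theta^\lambda$-net has at most $k+320L^2\mu/\lambda$ nodes.*
2. *$\tilde U(H)\le\tilde U(B)+8L\lambda\,|B\setminus H|$ for every set $B$.*
3. *$U(H)\le\tilde U(H)+10\mu+20k\mu\lambda$.*

*Proof* We have $\mathbb EW_v\le J\rho w_v\le16L^2w_v$. So with probability at least $0.9$, $\sum_vW_v\,d(v,O)\le160L^2\mu$. Part 1 then follows from Lemma 3.2 with $x=\mathbf 1_O$, because $\iota_s\ge\lambda/(2W_s)$.

For part 2, fix a node $g$ and indices $j,r$, and let $X$ be the support of $N_{jr}$. Every $a\in X$ has $d(a,H)\le\lambda/z_j$. By (4) for the set $R=H\cup X$,

$$\Pr(N_{jr}(C_g)=1,\ g\nleftrightarrow H)\le\sum_{a\in X\setminus H}\Pr(a\leftrightarrow g\mid a\nleftrightarrow R-a)\,d(a,H)\le\frac{\lambda}{z_j}.$$

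Summing over $r$, we see that $C_g$ is a well sampled set of level $j$ that misses $H$ with probability at most $8\lambda/z_j$. Hence the component of $g$ contributes at most $z_0+8J\lambda\le8L\lambda$ to $\tilde U(H)$. A component that misses $H$ either misses $B$ or contains a node $g\in B\setminus H$. This proves part 2.

For part 3, note that a Poisson variable with mean in $(1/2,1]$ equals one with probability at least $0.303$. By Hoeffding's inequality and the Poisson lower tail bound, a fixed set fails to be well sampled with probability at most $e^{-\rho/16}\le\mu$. So with probability at least $0.9$, the expected total demand of the components that are not well sampled is at most $10\mu$. The well sampled heavy components that miss $H$ have expected demand at most

$$\frac{2z_J}{\rho}\sum_{r}\sum_{v}N_{Jr}(v)\,d(v,H)\le\frac{2\lambda}{\rho}\sum_rN_{Jr}(V).$$

With probability at least $0.9$, $\sum_rN_{Jr}(V)\le10\rho/z_J\le10\rho k\mu$. This proves part 3. None of the three events used depends on $\lambda$ or $H$. □

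### 4.5 The algorithm

Put $\lambda_i=\kappa^iz_0$.

1. Draw the sample. Starting from the empty set, add $kL$ times a node with the largest estimated decrease in $U$, using estimates within $\mu/(4k)$. Let $B_0$ be the union of this set and a $\theta^{\lambda_0}$-net.
2. For $i=0,1,\dots$, let $\Delta_i=|B_i|-k$ and $\theta=\theta^{\lambda_i}$.
   - If $\Delta_i\le\mu k$, set $H=B_i$ and go to Step 3.
   - Otherwise, if $B_i$ has at least $4\Delta_i$ loose blocks, obtain $H$ from Lemma 4.3 and go to Step 3.
   - Otherwise, compute a $t\theta$-net $A$, and obtain $B_{i+1}$ from $B_i$ and $A$ by Proposition 4.2.
3. If $|H|>k$, delete $|H|-k$ of its nodes uniformly at random. Return the resulting set $F$.

**Theorem 4.1** *Given an instance of MIN-EXP-UNSERVICED and $\mu\in(0,1/2]$, the algorithm runs in time polynomial in the input size and $1/\mu$, and returns at most $k$ facilities. If $\mathrm{OPT}\le\mu$, then with probability at least $1/2$,*

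$$U(F)=O\bigl(\mu\log^{14}(1/\mu)\bigr).$$

*Proof* By induction, $B_i$ is $\theta^{\lambda_i}$-feasible. The targets in round $i$ are at least $\kappa^i\beta$, and a net is empty once all its targets exceed $2$. Hence there are at most $L$ rounds. Since $1/\beta\le2/\mu^2$, the running time is as stated. Assume now that the conclusions of Lemma 4.4 hold.

Consider Step 1. While the current value $U$ is at least $2\mu$, some node of $O$ decreases it by at least $(U-\mu)/k\ge U/(2k)$. The chosen node then decreases it by at least $U/(4k)$. Since $e^{-L/4}\le\mu$, we get $\tilde U(B_0)\le U(B_0)\le2\mu$.

Next we show that every set $B_i$ satisfies

$$\Delta_i\lambda_i\le O(L^4\mu). \tag{6}$$

Part 1 of Lemma 4.4 gives $\Delta_0\lambda_0\le L\mu+320L^2\mu$. Since $|B_{i+1}|\le|A|$, it also gives $\Delta_{i+1}\le320L^2\mu/(t\lambda_i)$. Now (6) follows from $\kappa/t=O(L^2)$.

Suppose that round $i$ uses Proposition 4.2. Then fewer than $4\Delta_i$ blocks are loose, so Lemma 4.2 gives $|B_i|-|A|\le4L\Delta_i$. Hence $|B_i\setminus B_{i+1}|=O(L^3\Delta_i)$. By part 2 of Lemma 4.4 and (6), the round increases $\tilde U$ by at most

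$$8L\cdot\kappa\lambda_i\cdot O(L^3\Delta_i)=O(L^{13}\mu).$$

If round $i$ uses Lemma 4.3, the increase is at most $8L\cdot24L^2t'\lambda_i\cdot4L\Delta_i=O(L^{12}\mu)$. Summing over the rounds gives $\tilde U(H)=O(L^{14}\mu)$.

A round changes the solution only if $\Delta_i>\mu k$, and then $\lambda_i=O(L^4/k)$ by (6). So $H$ is $\theta^\lambda$-feasible for some $\lambda=O(L^{10}/k)$. Part 3 of Lemma 4.4 now gives $U(H)=O(L^{14}\mu)$.

Finally, Step 3 deletes each facility with probability at most $\mu$. It therefore increases $U$ by at most $\mu$ in expectation, and by at most $10\mu$ with probability at least $0.9$. The total failure probability is at most $0.3+0.1+0.01<1/2$. □

## 5 Extensions and hardness results

Neither theorem requires the optimal value to be known. The success probability can also be raised by repeating the algorithm and comparing the outputs by sampling.

**Corollary 5.1** *For every constant $c>0$, a randomized polynomial time algorithm finds, with high probability, a set $F$ with $|F|\le k$ and*

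$$U(F)\le O(\log^{14}n)\cdot\mathrm{OPT}+n^{-c}.$$

*Proof* Choose an inverse-polynomial power of two $\mu_0$ for which the bound of Theorem 4.1 is at most $n^{-c}/2$. Run the algorithm repeatedly for $\mu=1/2,1/4,\dots,\mu_0$. Estimate the value of each output within $n^{-c}/4$, and return the best one. If $\mathrm{OPT}>1/2$, any output will do. Otherwise one of the values tried satisfies $\mathrm{OPT}\le\mu\le\max\{2\,\mathrm{OPT},\mu_0\}$. □

The additive term can be dropped whenever OPT is at least inverse polynomial. This holds, for example, if $k<n$, the degrees are bounded, and all demands and failure probabilities are at least inverse polynomial. For smaller values, even evaluating a given solution is an obstacle: approximating $d(v,\{s\})$ with small relative error is #BIS-hard (Feng et al. 2026).

**Corollary 5.2** *Let $\gamma$ be the larger of $\beta$ and $\min_{|O|\le k}\max_vd(v,O)$. In randomized time polynomial in the input size and $1/\beta$, one can find a set $F$ with $|F|\le k$ and $\max_vd(v,F)=O(\gamma\log(2/\gamma))$.*

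*Proof* The claim is trivial if $\gamma>1/2$. For each power of two $b\in[\beta,1/2]$, compute the net of Theorem 3.1 with all targets and the accuracy parameter equal to $b$. Return the net for the smallest $b$ that gives at most $k$ nodes. By the theorem, this value satisfies $b\le2\gamma$. □

We next show that these results do not extend to dependent failures. In the model of Hassin et al. (2017), one of several scenarios is drawn, and the edges then fail according to its LRO. For a 0–1 reliability vector, exactly the edges of reliability one survive. The following is a variant of their covering reduction in which the demands are the same in all scenarios.

**Proposition 5.1** *With an arbitrary number of LROs, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n^{-4}$, even for 0–1 reliability vectors.*

*Proof* Let $(V_0,E_0,h)$ be an instance of Vertex Cover with $E_0\neq\emptyset$. Take the complete graph on $V_0\cup\{r,y_1,\dots,y_{h+2}\}$. Divide the demand equally among the $h+3$ new nodes, and set $k=h+1$. There is one scenario for $X=\{r\}$, and one for each set $X=\{y_i,a,b\}$ with $ab\in E_0$. The scenarios are equally likely. In the scenario of $X$, exactly the edges between $X$ and its complement fail.

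A vertex cover of size at most $h$, together with $r$, meets both components in every scenario. Conversely, a solution $F$ of value zero contains $r$ and omits some $y_i$. Hence $F\cap V_0$ is a vertex cover of size at most $h$. There are at most $n^3$ scenarios, and each positive demand is at least $1/n$. So a nonzero optimum is at least $n^{-4}$. □

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Corollary 5.1 fails in that model with any finite factor in place of $O(\log^{14}n)$.

## 6 Conclusions

We showed that independent edge failures leave enough structure to locate many facilities on an arbitrary undirected network. If $k$ facilities can service all but a fraction $\mu$ of the demand, then in time polynomial in the input size and $1/\mu$ we find $k$ facilities that service all but a fraction $O(\mu\log^{14}(1/\mu))$. Individual targets of at least $\beta$ can be met within a factor $O(\log(1/\beta))$. We have not optimized the exponent $14$, and we have no lower bound showing that either factor must grow. Whether a constant factor is possible with $k$ facilities remains open.
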